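# Derivative free optimization via repeated classification of tuples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hashimoto, Yadlowsky and Duchi showed that a function on $N$ points can be minimized in $O(\log N)$ batches if its sublevel sets lie in a class with small VC dimension $V$ and small disagreement coefficient. The coefficient can be of order $N$ for very simple classes, and then their batches are as large as the domain.

We remove the disagreement coefficient. Given any routine that tries to improve on a point, however slightly, we reach a point it cannot improve in $(C\log N/\log n)^{V-1}$ rounds. Each round uses $n\ge C^V$ evaluations and one call to the routine. For fixed $V\ge2$ and $\log N\le n\le N$, this is optimal up to a constant factor. Thus bounded VC dimension alone makes local optimization polylogarithmic on bounded-degree graphs, and it makes global optimization polylogarithmic exactly when finding some better point is. For $\log N\le V\le N^{1/8}$, the optimal number of queries is $\exp(\Theta(\sqrt{\log N\log V}))$.

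## 1 Introduction

Let $f:\mathcal X\to\mathbb R$ be an unknown function on a set of $N$ points. We may evaluate it at $n$ points in each of $T$ rounds, and we want to minimize it. All we know is that its sublevel sets belong to a class $\mathcal H$ of VC dimension at most $V$. Each sublevel set is then easy to learn, and we ask how much this helps with optimization.

Hashimoto, Yadlowsky and Duchi [12] introduced this question for assays and simulations, where evaluations are parallel and rounds are expensive. Their main theorem [12, Theorem 3] finds the optimum in $T=O(\log N)$ rounds, with probability $1-\delta$, using batches of size
$$n=O\big(\Delta\,[V\log\Delta+\log(T/\delta)]\big),\tag{1}$$
where $\Delta$ is the disagreement coefficient.

The dependence on $\Delta$ is a serious restriction. Let $\mathcal H$ consist of unions of at most three rectangles in a grid, and suppose the median sublevel set needs only two. Any single point can be added to that set without leaving $\mathcal H$. Hence $\Delta=\Omega(N)$ under the uniform distribution, and (1) is no better than exhaustive search. We show that even in such cases polylogarithmically many evaluations suffice if $f$ has no spurious local minima.

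### 1.1 Problem statement and approach

We identify a classifier with the set of points it labels as low. Throughout, $N\ge2$, logarithms are natural, and the known class $\mathcal H\subseteq2^{\mathcal X}$ contains $\{f\le f(x)\}$ for every $x$. It therefore also contains every nonempty strict sublevel set. Ties are allowed unless stated otherwise.

VC dimension alone cannot guarantee a global minimum. Let $f(x)=x$ on $\{1,\dots,N\}$, except that $f=0$ at one hidden point. The sublevel sets lie in a class with $V=2$, yet finding that point takes $\Omega(N)$ evaluations. The obstacle is that a single improvement on the point $1$ is already expensive. We isolate this obstacle as follows.

**Definition 1.** A *descent oracle* is any map that, given $x$, either returns a point $z$ with $f(z)<f(x)$, along with $f(z)$, or answers "stop". In the second case $x$ is *stationary*. The oracle is *exact* if only global minimizers are stationary.

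For example, evaluating the neighbors of $x$ in a graph implements a descent oracle, whose stationary points are the local minima. Nothing is assumed about the size of an improvement, so iterating the oracle may take $N-1$ steps.

A *round* consists of at most $n$ parallel evaluations followed by at most one oracle call. The *incumbent* is a best point seen so far, and
$$S=\{x:f(x)<f(\text{incumbent})\}.$$
The set $S$ is unknown and can only shrink.

The selective classifier in [12] certifies that individual points lie outside $S$. When $\Delta$ is large, it may certify almost nothing. Our approach is to certify that *tuples* do not lie entirely inside $S$. VC dimension alone allows this for most tuples of a suitable length. The oracle then shortens the tuples: if $(y_1,\dots,y_j,z)$ has been ruled out and the oracle reveals that $z\in S$, then $(y_1,\dots,y_j)$ is ruled out as well.

For $W\subseteq A_1\times\dots\times A_j$, write $\rho(W)=|W|/\prod_{i\le j}|A_i|$. When $j=0$, the product consists of the empty tuple.

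**Definition 2.** Let $0<\beta<1$. A set $W\subseteq A_1\times\dots\times A_j$ is a *$\beta$-cover* if $\rho(W)<\beta^j$ and $W$ contains every tuple of the product whose entries all lie in $S$.

Algorithm 1 relies on a subroutine Cut, constructed in Section 2.3, that makes queries and returns a cover.

> **Algorithm 1: Cutting planes using classifiers of tuples**
>
> **Require:** order $r\ge1$, ratio $\beta\in(0,1)$, subroutine Cut.
>
> Set $A_0=A_1=\dots=A_r=\mathcal X$. Repeat steps 1–3, returning the incumbent as soon as the oracle answers "stop".
>
> 1. If $A_r\neq\emptyset$, set $j=r$ and $W=\mathrm{Cut}(A_1,\dots,A_r)$. Otherwise call the oracle at the incumbent to get $z$, and set $j=\max\{i:z\in A_i\}$ and $W=U(z)$.
> 2. For each $y\in A_j$, form $W_y=\{w:(w,y)\in W\}$. If $\rho(W_y)<\beta^{j-1}$, store $U(y)=W_y$ and delete $y$ from $A_j$.
> 3. Set $A_{j+1},\dots,A_r$ equal to $A_j$.

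### 1.2 Related work

The closest work is [12], which builds on the consistent selective strategy of El-Yaniv and Wiener [7]. Other analyses of optimization by classification assume favorable behavior of the learned classifiers near the optimum. Examples are the error-target dependence of Yu, Qian and Hu [18] and the hypothesis-target shattering rate of Han et al. [9]. The general bound based on the haystack dimension [2] carries a factor $\log|\mathcal F|$, where $\mathcal F$ is the family of objectives. Here that factor can be linear in $N$, even when $\mathcal H$ consists of intervals.

Without assumptions on $f$, finding a local minimum takes $N^{1/2-o(1)}$ evaluations on the hypercube [1] and on the planar grid [17]. Brânzei and Li [4] and Brânzei, Panageas and Paparas [5] study this problem in rounds. Schulz, Weismantel and Ziegler [16] proved that optimization and improvement are equivalent for linear objectives over $0/1$ sets. Corollary 1 below is a query analogue for unknown objectives with simple sublevel sets.

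Our proofs borrow several ideas. Theorem 2 adapts known arguments based on the star number [10, 11] and leave-one-out sampling [8]. Lemma 1 is a variant of double sampling [3, 13]. The choice of one batch in Theorem 3(a) is modeled on stable lotteries and their rounding in committee selection [6, 14]. The lower bound hides a random path and reveals one step per round, in the spirit of [1, 4].

### 1.3 Contributions

Our main result, Theorem 3, is a deterministic guarantee that depends on $\mathcal H$ only through $V$. For global optimization, it replaces the sufficient condition that $\Delta$ be small by a necessary and sufficient one: a better point must be cheap to find.

Theorem 4 gives matching lower bounds for randomized algorithms. Together they determine the round complexity $\Theta_V((\log N/\log n)^{V-1})$, including its exponent.

We also sharpen (1) when $\Delta$ is small, using no oracle (Theorem 2). All our bounds count queries and not computation.

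## 2 Cutting planes via classification of tuples

We first bound the number of iterations of Algorithm 1 given covers. We then study selective classification of single points, and finally of tuples.

### 2.1 Cutting plane style bound

**Theorem 1.** *Suppose each call to Cut either finds a stationary point or returns a $\beta$-cover of $A_1\times\dots\times A_r$. Let $k=\lceil\log N/\log(1/\beta)\rceil$. Then Algorithm 1 finds a stationary point within $\binom{k+r}{r}$ iterations.*

Each iteration shrinks one of the nested sets by a factor $\beta$ and leaves the earlier ones unchanged. Their sizes therefore act as a lexicographic counter. Section A.1 contains the proof. For $r=1$ this is the usual linear rate of a cutting plane method.

### 2.2 Consistent selective strategy for single points

**Definition 3.** For a distribution $P$ and $h\in\mathcal H$, let $D_\epsilon$ be the set of points on which two members of $\{g\in\mathcal H:P(g\triangle h)\le\epsilon\}$ disagree. The *disagreement coefficient* is $\theta_P(h)=\sup_{\epsilon>0}P(D_\epsilon)/\epsilon$.

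When this coefficient is small, single points suffice, and it pays to threshold at the best value of the batch instead of the median. Start with $A=\mathcal X$. While $A$ is nonempty, evaluate $n$ independent uniform points of $A$. Then retain $y\in A$ if and only if $y$ is not in the batch and some $h\in\mathcal H$ contains $y$ and the best batch point, but no other batch point.

**Theorem 2.** *Let $f$ be injective. Suppose $\theta_P(h)\le\Delta$ whenever $h$ is a sublevel set of $f$ and $P(h)=1/2$. The probability that this procedure has not evaluated the minimizer after $T$ rounds is at most*
$$N\Big(\frac{\Delta+1}{n+1}\Big)^T.$$

The proof is in Section A.2. Batches of size $\lceil2\Delta+1\rceil$ give linear convergence, so the bracketed factor in (1) disappears, and larger batches improve the rate. Here $\Delta$ is a worst case over distributions for which $h$ is a median set. The argument in [12] needs the coefficient only under its own proposal distributions, where it may be smaller.

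### 2.3 Selective strategy for tuples

For $\mathcal G\subseteq\mathcal H$ and a tuple $y$, let $\mathcal G_y$ be the set of members of $\mathcal G$ that contain every entry of $y$. By convention, a class shatters the empty set exactly when it is nonempty. The next lemma takes the place of the disagreement coefficient in controlling abstention.

**Lemma 1.** *Let $\nu_1,\dots,\nu_r$ be distributions on $\mathcal X$, let $m\ge2$ be an integer, and let $F\subseteq\mathcal X$ have size $s\le V$. Put*
$$\mathcal G=\{h\in\mathcal H:\nu_j(h)\le2^{-s}/m\text{ for all }j\}.$$
*If $y\sim\nu_1\times\dots\times\nu_r$, then*
$$\mathbb P(\mathcal G_y\text{ shatters }F)\le e^{2r}m^{V-s-r}.$$

Take $F=\emptyset$ and $r>V$. Small classifiers may cover every point, but the lemma shows that they cover few $r$-tuples. This leads to our main result.

**Theorem 3.** *There is a numerical constant $C$ such that the following hold for every $V\ge2$, every class $\mathcal H$ of VC dimension at most $V$ containing the sublevel sets of $f$, and every descent oracle.*

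*(a) If $C^V\le n\le N$, a deterministic instance of Algorithm 1 finds a stationary point in*
$$T\le\Big(\frac{C\log N}{\log n}\Big)^{V-1}\quad\text{rounds.}$$

*(b) If $k\ge1$ is an integer and $n\ge CVN^{3/k}$, a deterministic instance of Algorithm 1 finds a stationary point in $T\le\binom{k+2V}{k}$ rounds.*

Part (b) uses tuples of length $2V$. Part (a) reduces the length to $V-1$, by calling the oracle twice in each cut and applying Lemma 1 to pairs. Sections A.3 and A.4 contain the proofs.

**Corollary 1.** *Fix $V\ge2$.*

*(a) On any graph on $\mathcal X$ of maximum degree $D$, a local minimum of $f$ can be found with $O_V((D+1)\log^{V-1}N)$ evaluations.*

*(b) Let $\mathcal F$ be any family of objectives with sublevel sets in $\mathcal H$. Let $\mathsf{Opt}$ and $\mathsf{Desc}$ be the worst-case numbers of evaluations that deterministic algorithms need on $\mathcal F$ to find a global minimizer and to implement an exact descent oracle, respectively. Then*
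$$\mathsf{Desc}-2\le\mathsf{Opt}\le O_V\big((\mathsf{Desc}+1)\log^{V-1}N\big).$$

*Proof.* For the upper bounds, take $n=\lceil C^V\rceil$ in Theorem 3(a), or evaluate every point if $N$ is smaller than this. For the lower bound, implement the oracle by finding a minimizer and evaluating both it and $x$. ∎

Part (a) applies to the rectangles of Section 1. On $\{0,1\}^d$ with $V$ polynomial in $d$, Theorem 3(b) with $k=\lceil\sqrt{d/\log d}\,\rceil$ finds a local minimum in $\exp(O(\sqrt{d\log d}))$ evaluations. General functions require $2^{d/2-o(d)}$ [1].

## 3 Matching lower bounds

The binomial coefficient in Theorem 1 also arises as a lower bound.

**Theorem 4.** *Let $r,k,n\ge1$ be integers, let $L=\binom{k+r}{r}$, and let $M\ge(9r^2(n+1)L)^k$ be an integer. There are families of instances of each of the following two kinds on which every randomized algorithm with batch size $n$ needs at least $L-1$ rounds to output a minimizer with probability $1/2$.*

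*(a) The domain has $M$ points, all sublevel sets lie in one class of VC dimension at most $r+1$, and an exact descent oracle is provided.*

*(b) The domain is the $M\times M$ grid and the algorithm uses evaluations only. Each objective is injective and has a unique local minimum, and its sublevel sets are unions of at most $3r+2$ axis-parallel rectangles.*

The hard objective leads the algorithm through a depth-first traversal of randomly placed nested sets. At any time the unvisited part is a union of at most $r$ of these sets, which keeps the VC dimension small. Part (b) shows that the exponent must grow with the complexity of the class even for ordinary local search. Section A.5 contains the proof.

Let $T^*$ be the minimax number of rounds needed to output a stationary point with probability $1/2$, in the worst case over classes of VC dimension at most $V$, objectives and oracles. Let $Q^*$ be the corresponding total number of evaluations and oracle calls.

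**Corollary 2.** *For large $N$, the following hold.*

*(a) For fixed $V\ge2$ and $\log N\le n\le N$, we have $T^*=\Theta_V\big((\log N/\log n)^{V-1}\big)$.*

*(b) For fixed $V\ge2$, we have $\Omega_V\big((\log N/\log\log N)^{V-1}\big)\le Q^*\le O_V\big(\log^{V-1}N\big)$.*

*(c) For $\log N\le V\le N^{1/8}$, we have $\log Q^*=\Theta\big(\sqrt{\log N\log V}\big)$.*

Section A.6 gives the choices of parameters. In particular, $O(\log N)$ rounds with polylogarithmic batches always suffice when $V=2$, but not when $V\ge3$.

## 4 Comparison based optimization

Algorithm 1 and both versions of Cut use function values only to identify the incumbent. A batch of $n$ evaluations can therefore be replaced by $n$ pairwise comparisons, and a scan of $D$ neighbors by $D$ comparisons. The query bounds that follow from Theorem 3, including Corollary 1(a), thus hold under the ordinal feedback considered in [12]. The procedure of Theorem 2 likewise needs only the best point of each batch.

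## 5 Discussion

Once single improvements are available, learnability of the sublevel sets suffices for optimization, at a cost whose exponent is exactly $V-1$. Several questions remain. Our cuts enumerate tuples, and we do not know when they can be computed efficiently. The question in [12] of using plain empirical risk minimizers is still open. We have also assumed a finite domain, exact evaluations and a well-specified class. Finally, Corollary 2(b) leaves a gap of $(\log\log N)^{V-1}$.

## References

[1] D. Aldous. Minimization algorithms and random walk on the $d$-cube. *Annals of Probability*, 1983.

[2] K. Amin, M. Kearns and U. Syed. Bandits, query learning, and the haystack dimension. *COLT*, 2011.

[3] A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 1989.

[4] S. Brânzei and J. Li. The query complexity of local search and Brouwer in rounds. arXiv:2101.00061.

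[5] S. Brânzei, I. Panageas and D. Paparas. The query complexity of local search in rounds on general graphs. arXiv:2601.13266.

[6] Y. Cheng, Z. Jiang, K. Munagala and K. Wang. Group fairness in committee selection. *EC*, 2019.

[7] R. El-Yaniv and Y. Wiener. Active learning via perfect selective classification. *JMLR*, 2012.

[8] B. Gärtner and E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete & Computational Geometry*, 2001.

[9] T. Han, J. Li, Z. Guo and Y. Jin. Scalable acceleration for classification-based derivative-free optimization. arXiv:2309.11036.

[10] S. Hanneke. Refined error bounds for several learning algorithms. *JMLR*, 2016.

[11] S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 2015.

[12] T. B. Hashimoto, S. Yadlowsky and J. C. Duchi. Derivative free optimization via repeated classification. *AISTATS*, 2018. arXiv:1804.03761.

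[13] D. Haussler and E. Welzl. $\epsilon$-nets and simplex range queries. *Discrete & Computational Geometry*, 1987.

[14] Z. Jiang, K. Munagala and K. Wang. Approximately stable committee selection. *STOC*, 2020.

[15] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory A*, 1972.

[16] A. S. Schulz, R. Weismantel and G. M. Ziegler. 0/1-integer programming: optimization and augmentation are equivalent. *ESA*, 1995.

[17] X. Sun and A. C.-C. Yao. On the quantum query complexity of local search in two and three dimensions. *Algorithmica*, 2009.

[18] Y. Yu, H. Qian and Y.-Q. Hu. Derivative-free optimization via classification. *AAAI*, 2016.

## A Supplementary materials

We use the minimax theorem for finite games and two standard facts.

- **Sauer's lemma [15].** A family of subsets of a $p$-element set with VC dimension at most $d$ has at most $\sum_{i\le d}\binom pi$ members.
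- **The $\epsilon$-net theorem [3, 13].** For every distribution $\nu$ and every $0<\epsilon\le1/2$, some set of $O((V/\epsilon)\log(1/\epsilon))$ points meets each $h\in\mathcal H$ with $\nu(h)>\epsilon$. Such a set is an *$\epsilon$-net* for $\nu$.

### A.1 Cutting plane algorithms

*Proof of Theorem 1.* Between iterations, $\mathcal X=A_0\supseteq A_1\supseteq\dots\supseteq A_r$. A cover remains a cover when $S$ shrinks. The product with $j=0$ has no cover, since a cover would contain the empty tuple and have density less than $1$.

We show that the following holds between iterations:
$$\text{if }0\le i<r\text{ and }y\in S\cap(A_i\setminus A_{i+1}),\text{ then }U(y)\text{ is a }\beta\text{-cover of }A_1\times\dots\times A_i.\tag{2}$$
This is vacuous at the start, and it is preserved when $S$ shrinks.

Consider an iteration that does not terminate. We claim that step 1 gives a $\beta$-cover $W$ of $A_1\times\dots\times A_j$ with $j\ge1$. If Cut was called, this is the hypothesis. Otherwise $A_r=\emptyset$, so $j<r$ and $z\in A_j\setminus A_{j+1}$. Since $z$ belonged to $S$ just before the oracle call, (2) shows that $U(z)$ is a cover. In particular $j\ne0$.

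Suppose step 2 deletes a point $y\in S$. Every tuple $w\in A_1\times\dots\times A_{j-1}$ with entries in $S$ satisfies $(w,y)\in W$, so $w\in W_y$. Since also $\rho(W_y)<\beta^{j-1}$, statement (2) holds for $y$. It continues to hold for points that were already outside $A_j$, because their stored sets and $A_0,\dots,A_{j-1}$ are unchanged. After step 3 it is vacuous for $i\ge j$. This proves (2).

Let $A_j'$ be the set of points retained in step 2. Then
$$|A_j'|\,\beta^{j-1}\le\sum_{y\in A_j}\rho(W_y)=|A_j|\,\rho(W)<|A_j|\,\beta^j,$$
so $|A_j'|<\beta|A_j|$.

Introduce counters $c_1=\dots=c_r=0$. After an iteration with index $j$, set each of $c_j,\dots,c_r$ to one more than the old value of $c_j$. By induction, $|A_i|\le\beta^{c_i}N$, with strict inequality if $c_i\ge1$. Hence $c_i=k$ forces $A_i=\emptyset$. The set $A_j$ selected in step 1 is nonempty, so no counter exceeds $k$.

The vector $(c_1,\dots,c_r)$ is therefore a nondecreasing sequence in $\{0,\dots,k\}$, and it increases lexicographically in each completed iteration. There are $\binom{k+r}{r}$ such sequences. So at most $\binom{k+r}{r}-1$ iterations are completed before the one that terminates. ∎

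### A.2 Selective classification of single points

*Proof of Theorem 2.* Fix a nonempty $A$ and draw $x_0,\dots,x_n$ independently and uniformly from it. Say that the index $u$ *survives* if $x_u$ is retained when the other $n$ points form the batch. A surviving point occurs only once in the list.

Let $w$ be the best of all $n+1$ points, and let $Y$ be the set of surviving points other than $w$. For each $y\in Y$ there is $h_y\in\mathcal H$ whose trace on $Y\cup\{w\}$ is $\{w,y\}$. By injectivity, the trace of $h=\{f\le f(w)\}$ is $\{w\}$.

If $Y\neq\emptyset$, let $P$ put mass $1/2$ on $w$ and spread the rest uniformly over $Y$. Then $P(h)=1/2$, and every $h_y$ lies within distance $1/(2|Y|)$ of $h$. The disagreement region at that radius contains $Y$, which has mass $1/2$. Hence $|Y|\le\Delta$.

So at most $\Delta+1$ indices survive. By symmetry, index $0$ survives with probability at most $(\Delta+1)/(n+1)$. This probability is the expected fraction of $A$ retained in one round, so after $T$ rounds
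$$\mathbb E|A|\le N\Big(\frac{\Delta+1}{n+1}\Big)^T.$$
The minimizer is retained until it is evaluated, as witnessed by the sublevel set of the best batch point. Markov's inequality completes the proof. ∎

### A.3 Abstention on tuples

*Proof of Lemma 1.* Let $p$ be the probability to be bounded. Draw independent points $Y_{j,a}\sim\nu_j$ for $(j,a)\in[r]\times[m]$. Let $\mathcal T$ be the family of index sets $I\subseteq[r]\times[m]$ such that, for every $F'\subseteq F$, some $h\in\mathcal H$ satisfies
$$h\cap F=F'\quad\text{and}\quad\{(j,a):Y_{j,a}\in h\}=I.$$

Suppose $\mathcal T$ shatters an index set $J$. Then $\mathcal H$ realizes all $2^{s+|J|}$ patterns on the list formed by $F$ and the points indexed by $J$. These points must be distinct, so $|J|\le V-s$. By Sauer's lemma,
$$|\mathcal T|\le\sum_{i\le V-s}\binom{rm}{i}\le m^{V-s}(1+1/m)^{rm}\le e^rm^{V-s}.\tag{3}$$

Now fix $(a_1,\dots,a_r)\in[m]^r$ and put $y=(Y_{1,a_1},\dots,Y_{r,a_r})$. With probability $p$, the class $\mathcal G_y$ shatters $F$. In that case choose $2^s$ witnesses in $\mathcal G_y$, as a function of $y$ alone. Their union has mass at most $1/m$ under each $\nu_j$. Conditionally on $y$, the other $r(m-1)$ points all avoid this union with probability at least
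$$(1-1/m)^{r(m-1)}\ge e^{-r}.$$
When they do, $\{(j,a_j):j\in[r]\}\in\mathcal T$.

The $m^r$ choices give distinct index sets, so $\mathbb E|\mathcal T|\ge m^rpe^{-r}$. Comparison with (3) proves the lemma. ∎

### A.4 Constructing the cuts

Let $\nu_j$ be uniform on $A_j$. Each part of Theorem 3 fixes a value $\epsilon$ for the whole run and uses the class
$$\mathcal G=\{h\in\mathcal H:\nu_j(h)\le\epsilon\text{ for all }j\in[r]\}.$$

Every cut begins by evaluating an $\epsilon$-net for $\nu_r$. Whenever some $A_i$ with $i\ge1$ receives a nonempty value, $A_r$ receives the same value and the next iteration is a cut. Thus nets for all of $\nu_1,\dots,\nu_r$ have been evaluated by this point. Consequently,
$$\text{every nonempty sublevel set that contains no point evaluated so far lies in }\mathcal G.\tag{4}$$

*Proof of Theorem 3(b).* Take
$$r=2V,\qquad\beta=N^{-1/k},\qquad m=\lceil64N^{2/k}\rceil,\qquad\epsilon=1/m.$$
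The net has $O(Vm\log m)=O(VN^{3/k})$ points. After evaluating it, return
$$W=\{y\in A_1\times\dots\times A_r:\mathcal G_y\ne\emptyset\}.$$
If all entries of $y$ lie in $S$, then $S\in\mathcal G_y$ by (4), so $y\in W$. Lemma 1 with $F=\emptyset$ gives
$$\rho(W)\le(e^4/m)^V<N^{-2V/k}=\beta^r.$$
Hence $W$ is a $\beta$-cover. Each iteration takes one round, and Theorem 1 applies. ∎

*Proof of Theorem 3(a).* Fix an integer $\ell\ge7$, to be chosen at the end, and take
$$r=V-1,\qquad\beta=(6/\ell)^{1/r},\qquad m=8^r(\ell+1)^5,\qquad\epsilon=1/(4m).$$
All tuples below belong to $A_1\times\dots\times A_r$. For each two-point set $F$, Lemma 1 gives
$$\rho(\{y:\mathcal G_y\text{ shatters }F\})\le e^{2r}/m\le(\ell+1)^{-5}.\tag{5}$$

*The cut.* In the first round, evaluate the net and call the oracle at the incumbent, obtaining $z$. If this call or the next answers "stop", we are done.

Call a point $a$ *active* for a tuple $y$ if $\mathcal G_y$ has three members: one containing both $z$ and $a$, one containing $a$ but not $z$, and one containing neither. For sets $Q,R\subseteq\mathcal X$, define
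$$O_y(Q)=\{h\in\mathcal G_y:h\text{ contains no point of }Q\text{ that is active for }y\},$$
$$W(Q,R)=\{y:O_y(Q)\not\subseteq O_y(R)\},\qquad d(Q,R)=\rho(W(Q,R)).$$
We show below that some set $Q$ of at most $\ell^2$ points satisfies
$$d(Q,\{x\})<6/\ell\quad\text{for every }x\in\mathcal X.\tag{6}$$
Condition (6) involves only $\mathcal H$, the sets $A_j$ and the point $z$, so $Q$ can be found without queries.

In the second round, evaluate $Q$ and call the oracle at the incumbent, obtaining $z'$. Return $W(Q,\{z'\})$.

*The output is a cover.* Its density is less than $\beta^r$ by (6). Suppose all entries of $y$ lie in $S=\{f<f(z')\}$. By (4), applied just after the net was evaluated, the three sets
$$\{f\le f(z)\},\qquad\{f\le f(z')\},\qquad S$$
belong to $\mathcal G_y$. They show that $z'$ is active for $y$. The middle set contains $z'$ and misses $Q$, so it lies in $O_y(Q)\setminus O_y(\{z'\})$. Thus $y\in W(Q,\{z'\})$.

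*A leave-one-out bound.* Let $Q_0,\dots,Q_\ell$ be any sets of at most $\ell$ points each, and write $Q_{-u}=\bigcup_{v\ne u}Q_v$. We claim that
$$\sum_{u=0}^{\ell}d(Q_{-u},Q_u)\le3.\tag{7}$$

The set $K=\{z\}\cup\bigcup_uQ_u$ has at most $(\ell+1)^2$ points. Call $y$ *exceptional* if $\mathcal G_y$ shatters a pair in $K$. By (5), the exceptional tuples have density at most $1/(\ell+1)$, so they contribute at most $1$ to the sum. It remains to show that any other $y$ lies in $W(Q_{-u},Q_u)$ for at most two indices $u$.

Suppose it does so for three indices, which we label $1,2,3$. For each of them there are $h_u\in O_y(Q_{-u})$ and an active point $a_u\in Q_u\cap h_u$. For $v\ne u$ we have $a_v\notin h_u$. So $a_1\ne a_2$, and the traces of $h_1,h_2,h_3$ on $\{a_1,a_2\}$ are $\{a_1\}$, $\{a_2\}$ and $\emptyset$.

Since $a_1$ is active, some $h\in\mathcal G_y$ contains both $z$ and $a_1$. If $a_2\in h$, then $\mathcal G_y$ shatters $\{a_1,a_2\}$. If $a_2\notin h$, then $h$ and the three classifiers that make $a_2$ active shatter $\{z,a_2\}$. Either way $y$ is exceptional, a contradiction. This proves (7).

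*Existence of $Q$.* Let $\mu$ be any distribution on $\mathcal X$. Apply (7) to the singletons of independent points $x_0,\dots,x_\ell\sim\mu$. By symmetry,
$$\mathbb E\,d(\{x_1,\dots,x_\ell\},\{x_0\})\le\frac3{\ell+1}.$$
Since $\mu$ was arbitrary, the minimax theorem gives a distribution $\pi$ on sets of at most $\ell$ points such that
$$\mathbb E_{R\sim\pi}\,d(R,\{x\})\le\frac3{\ell+1}\quad\text{for every }x\in\mathcal X.\tag{8}$$

Next apply (7) to independent sets $Q_0,\dots,Q_\ell\sim\pi$. By symmetry and averaging, some realization $Q=Q_1\cup\dots\cup Q_\ell$ satisfies
$$\mathbb E_{R\sim\pi}\,d(Q,R)\le\frac3{\ell+1}.\tag{9}$$
Transitivity of inclusion gives $d(Q,\{x\})\le d(Q,R)+d(R,\{x\})$ for all $R$ and $x$. Adding (8) and (9) proves (6).

*Counting rounds.* The net has $O(Vm\log m)$ points and $|Q|\le\ell^2$. Both are at most $C_0^V\ell^{10}$ for a numerical constant $C_0$. Take $\ell=\lfloor n^{1/20}\rfloor$. If $n\ge C^V$ and $C$ is large enough, then
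$$\ell\ge7,\qquad C_0^V\ell^{10}\le n,\qquad\ell/6\ge n^{1/40}.$$
Put $\kappa=\log N/\log n\ge1$. The parameter $k$ of Theorem 1 is then at most $40r\kappa+1$. Each iteration takes at most two rounds, so
$$T\le2\binom{k+r}{r}\le2\Big(\frac{e(k+r)}r\Big)^r\le2(42e\kappa)^{V-1}.$$
This is at most $(C\kappa)^{V-1}$ when $C\ge84e$. ∎

### A.5 Lower bounds

*Proof of Theorem 4(a).* Let $B=8r(n+1)L$, and take the alphabet $\Sigma=\{0\}\cup([r]\times[B])$. Then $|\Sigma|^k\le M$. Let $\mathcal X$ consist of $\Sigma^k$ and $M-|\Sigma|^k$ padding points.

For a nonempty word $v$ of length at most $k$, the *cylinder* $[v]$ is the set of words in $\Sigma^k$ with prefix $v$. The *parent* of $v$ is $v$ without its last letter. For the empty word, set $[v]=\mathcal X$.

*The class.* Let $\mathcal H$ consist of $\mathcal X$ and all unions of at most $r$ cylinders of nonempty words whose parents are pairwise comparable in the prefix order.

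Suppose $\mathcal H$ shatters $F$, where $|F|\ge2$. Padding points belong only to the classifier $\mathcal X$, so $F\subseteq\Sigma^k$. Call a word *branching* if it is the longest common prefix of two distinct points of $F$.

Suppose two branching words $w,w'$ are incomparable, and let them arise from the pairs $\{a,b\}$ and $\{a',b'\}$. A classifier containing $a,a'$ but neither $b$ nor $b'$ needs one word whose parent extends $w$ and another whose parent extends $w'$. These parents are incomparable, which is not allowed.

The branching words therefore form a chain, so they are all prefixes of a single point $a\in F$. Any cylinder containing two points of $F$ then contains $a$. Realizing the trace $F\setminus\{a\}$ thus takes $|F|-1$ cylinders, and $|F|\le r+1$.

*The objective.* The nondecreasing sequences in $[r]$ of length at most $k$ form a rooted tree under the prefix order, with $L$ nodes. Number the nodes $0,\dots,L-1$ in depth-first preorder, visiting children in decreasing order of their last entry. For $t\ge1$, let $p(t)$ be the parent of node $t$ and let $\iota(t)$ be its last entry.

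Draw $u_1,\dots,u_{L-1}$ independently and uniformly from $[B]$. Let $v_0$ be the empty word, and let $v_t$ be $v_{p(t)}$ followed by the letter $(\iota(t),u_t)$. Define
$$\lambda(x)=\max\{t:x\in[v_t]\},\qquad f=-\lambda.$$
The sublevel sets of $f$ are $S_t=\bigcup_{s\ge t}[v_s]$, and $S_0=\mathcal X$.

For $t\ge1$, call $s$ a *$t$-root* if $s\ge t>p(s)$. The $t$-roots are $t$ itself and the later siblings of $t$ and of its ancestors. If node $t$ is the sequence $(i_1,\dots,i_d)$ and we put $i_0=1$, their number is
$$1+\sum_{j=1}^d(i_j-i_{j-1})=i_d\le r.$$
Their parents are all ancestors of $t$, and $S_t$ is the union of their cylinders. Hence $S_t\in\mathcal H$.

Membership of a given point in $[v_s]$ is possible for at most one value of $u_s$. A union bound over the $t$-roots gives
$$\mathbb P(x\in S_t)\le r/B\quad\text{whenever }x\text{ is a function of }u_1,\dots,u_{t-1}.\tag{10}$$

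Let $x_t\in\Sigma^k$ be $v_t$ padded with zeros. If $v_s$ is a prefix of $x_t$, then $s$ is $t$ or an ancestor of $t$, so $\lambda(x_t)=t$. The oracle maps $x$ to $x_{\lambda(x)+1}$, and answers "stop" when $\lambda(x)=L-1$. It is exact.

*Hardness.* Fix the random bits of an algorithm with $T\le L-2$ rounds. Simulate it, answering the evaluations and the oracle call in round $t$ with $\lambda$ replaced by
$$\lambda_t(x)=\max\{s<t:x\in[v_s]\}.$$
The evaluations in round $t$ are answered using only $u_1,\dots,u_{t-1}$, and the oracle call using only $u_1,\dots,u_t$. By induction, the at most $n+1$ points queried in round $t$ are functions of $u_1,\dots,u_{t-1}$. Regard the output as a point of round $T+1\le L-1$.

By (10), with probability at least $1-(n+1)Lr/B=7/8$, no point of any round $t$ lies in $S_t$. On this event $\lambda_t=\lambda$ at every point queried in round $t$, so the simulation agrees with the true run. The output then lies outside $S_{T+1}$, which contains the set $S_{L-1}$ of minimizers. Averaging over the random bits, some instance has success probability at most $1/8$. ∎

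*Proof of Theorem 4(b).* Identify the set $\mathcal X$ above with $[M]$, ordering the words lexicographically with $0$ as the first letter and placing the padding points last. Then $[v_t]$ is an interval with left endpoint $x_t$.

Define rectangles $R_0,\dots,R_{3L-3}$ in $[M]^2$, each with a marked corner $g_i$:

- $R_{3t}$ is the square $[v_t]\times[v_t]$, with $g_{3t}=(x_t,x_t)$;
- $R_{3t+1}$ is the segment from $(x_t,x_t)$ to $g_{3t+1}=(x_t,x_{t+1})$;
- $R_{3t+2}$ is the segment from $(x_t,x_{t+1})$ to $g_{3t+2}=(x_{t+1},x_{t+1})$.

Then $R_0$ is the whole grid, and $g_i\in R_{i+1}$ for $i<3L-3$. For a grid point $q$, let $i=i(q)$ be the largest index with $q\in R_i$, and set
$$f(q)=-M^2i+M|q_1-g_{i,1}|+|q_2-g_{i,2}|.$$
The last two terms sum to less than $M^2$, and they determine $q$ within $R_i$ because $g_i$ is a corner. So $f$ is injective.

*Local minima.* If $q\ne g_{i(q)}$, a step toward $g_{i(q)}$ stays in $R_{i(q)}$ and lowers $f$. If $q=g_{i(q)}$, then $i(q)$ must be the last index. Hence $(x_{L-1},x_{L-1})$ is the only local minimum.

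*Sublevel sets.* A sublevel set consists of a lexicographic initial part of some $R_i$, which takes at most two rectangles, together with $\bigcup_{j>i}R_j$. If the latter union is nonempty, it consists of at most two segments and $\bigcup_{j\ge3t}R_j$ for some $t\ge1$.

The squares in this last union lie inside the at most $r$ squares of the $t$-roots. Its segments come in pairs, joining $(x_{s-1},x_{s-1})$ to $(x_s,x_s)$ for $s>t$. If $s$ is not a $t$-root, then $p(s)\ge t$. Both $s-1$ and $s$ lie in the subtree of $p(s)$, so the pair lies inside the square of $p(s)$. At most $r-1$ pairs remain. The total number of rectangles is at most $2+2+r+2(r-1)=3r+2$.

*Hardness.* The rectangles $R_0,\dots,R_{3t-2}$ and their marked corners depend only on $u_1,\dots,u_t$. Every point of a later rectangle has a coordinate in $S_t$. Repeat the simulation of part (a), answering round $t$ from $R_0,\dots,R_{3t-2}$ alone, and apply (10) to both coordinates of each point. If $T\le L-2$, then with probability at least $3/4$ the simulation agrees with the true run and neither coordinate of the output lies in $S_{T+1}$. Such an output is not the minimizer. ∎

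### A.6 Minimax rates

*Proof of Corollary 2.* Put $r=V-1$.

(a) Since $n\ge\log N\ge C^V$ for large $N$, the upper bound is Theorem 3(a).

For the lower bound, let $\kappa=\log N/\log n$ and $k=\lfloor c_V\kappa\rfloor$, where $c_V>0$ is small. If $k=0$, then $\kappa=O_V(1)$, and it suffices that one round is needed. Otherwise $1\le k\le\log N\le n$, so $L\le(k+1)^r\le(n+1)^r$. For small enough $c_V$,
$$(9r^2(n+1)L)^k\le n^{k/c_V}\le N.$$
Theorem 4(a) now gives
$$T^*\ge L-1\ge\frac L2\ge\frac{(k+1)^r}{2\,r!}\ge\frac{(c_V\kappa)^r}{2\,r!}.$$

(b) For the upper bound, take $n=\lceil C^V\rceil$ in Theorem 3(a). An algorithm with $Q^*$ queries uses at most $Q^*$ rounds, so the lower bound follows from (a) with $n=\lceil\log N\rceil$.

(c) Apply Theorem 3(b) with $k=\lceil\sqrt{\log N/\log V}\rceil$. Since $\binom{k+2V}{k}\le(2V+1)^k$,
$$\log Q^*\le O(1)+\log V+\frac{3\log N}{k}+k\log(2V+1)=O\big(\sqrt{\log N\log V}\big).$$

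For the lower bound, take $n=1$ and $k=\lfloor\sqrt{\log N/(8\log V)}\rfloor\ge1$. Then $L\le V^k$ and $18r^2\le V^7$, so
$$(18r^2L)^k\le V^{k(k+7)}\le V^{8k^2}\le N.$$
Theorem 4(a) gives $Q^*\ge L-1$. Finally, $k\le\sqrt{\log N}\le\sqrt V$, so $L\ge(V/k)^k\ge V^{k/2}$. Hence $\log Q^*=\Omega(\sqrt{\log N\log V})$. ∎
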